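# Learning Markov Games with Revealed Policies and Bounded Memory: An Optimal Algorithm and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game, a learner can compete with the best Markov policy in hindsight if the opponent reveals her policy after every episode (Liu, Wang and Jin, 2022). The known algorithm keeps either exponentially many weights or every policy revealed so far. We ask how much of this record is needed.

Consider a known game with $S$ states, horizon $H$ and two actions per player, played for $K\le 2^{cH}$ episodes against Markov policies. We prove that the minimax regret of learners that carry $m$ bits between episodes is

$$\Theta\left(\min\left\{HK,\ \frac{SH^2K}{\sqrt m}+\sqrt{SH^3K}\right\}\right).$$

In particular, optimal regret requires $\Omega(SHK)$ bits, the size of the entire record. The lower bound is unconditional and holds against i.i.d. opponents. Its dependence on $S$ lies beyond the reach of the extractor condition commonly used for time–space lower bounds, and we obtain it from a new streaming lower bound that does not need this condition.

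## 1 Introduction

A player in a repeated Markov game may want to be safe against every opponent, and may also want to profit from a weak one. When the game is known, safety requires no learning, because a Nash policy secures the value of the game. Profit requires information about what the opponent has done.

Liu, Wang and Jin [10] studied which *observations* are needed. If only the opponent's actions are seen, the regret against the best Markov policy can be linear for exponentially many episodes. If her policy is revealed after each episode, their algorithm OP-EXP3 has $\sqrt K$ regret.

OP-EXP3 also *retains* a great deal. It keeps a weight for each of exponentially many baseline policies, or else recomputes the weights from all the revealed policies. In rock-paper-scissors, the opponent's average strategy is a sufficient summary. In a Markov game, averaging her policies state by state destroys the correlations between steps, and the best response depends on these. A cleverer summary might still exist, so we ask:

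**How much must a learner remember about the opponent's policies in order to exploit her?**

We answer this question for opponents who play arbitrary, adaptively chosen Markov policies.

**Upper bound.** A learner can store recent policies and discard them all whenever its $m$ bits are full. For constant action sets, this gives regret $\mathcal O(SH^2K/\sqrt m+\sqrt{SH^3K})$. Unknown transitions add the same exploration term as in [10].

**Lower bound.** Our main result is that no other use of the memory improves on this by more than a constant factor. This holds even if the transitions are known and deterministic, the opponent's policies are i.i.d., and the learner has unlimited computation and plays history-dependent policies.

**Beyond extractors.** For $S=\mathcal O(1)$, the lower bound follows from recent optimal bounds for noisy parity [18, 19]. The difficulty is the dependence on $S$. A policy has $SH$ bits, but an episode reads only $H$ of them. As a result, payoff matrices contain large biased rectangles, which limit the extractor method to memory bounds linear in $S$. We prove a quadratic bound. For example, with $K=\mathrm{poly}(S)$ and a horizon logarithmic in $S$, a learner with $S^2$ bits suffers linear regret, although the game and each policy can be written in $\tilde{\mathcal O}(S)$ bits.

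| Objective | Bits necessary and sufficient | Limit of the extractor method |
|---|---|---|
| Secure the Nash value | $0$ | n/a |
| Regret $\delta HK$ | $\Theta(S^2H^2/\delta^2)$ | $\mathcal O(SH^2/\delta^2)$ |
| Optimal regret $\mathcal O(\sqrt{SH^3K})$ | $\Theta(SHK)$ | $\mathcal O(HK)$ |

*Table 1: Memory requirements in known games with two actions per player, for $K\le2^{cH}$ and $\sqrt{SH/K}\ll\delta\ll1$. The last column is explained in Section 5.1.*

## 2 Related Work

**Markov games with adversarial opponents.** The revealed-policy setting is due to [10] and was extended to function approximation in [17]. Without revelation, guarantees are known against Nash-type benchmarks [9, 16]. Parity has been embedded in MDPs and games to prove conditional *computational* hardness [1, 2], and we reuse that embedding for constant $S$. We know of no earlier memory lower bound for the revealed-policy setting.

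**Experts with bounded memory.** With $n$ experts, $m$ bits and an oblivious adversary, the optimal regret is $\tilde\Theta(\sqrt{nK/m})$ for $\mathrm{polylog}(nK)\le m\le n$ [11, 14]. The lower bound uses unstructured loss vectors. In our problem there are $2^{SH}$ experts, but a deterministic opponent policy specifies the whole loss vector in $SH$ bits. Peng and Rubinstein [11] name succinctly represented losses as a direction for future work.

**Time–space lower bounds for learning.** Raz [12] showed that learning an $n$-bit parity takes $\Omega(n^2)$ bits or exponentially many samples. This was generalized in [13], and then in [5] to matrices that are two-source extractors. For labels with correlation $\epsilon$, Garg, Kothari, Liu and Raz [4] proved $\Omega(n^2/\epsilon)$ and conjectured $\Omega(n^2/\epsilon^2)$. The conjecture was recently proved in [18, 19]; [18] also treats extractor matrices, and [19] also bounds prediction accuracy. We claim no novelty for the factor $\epsilon^{-2}$ or for parity.

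**Borrowed techniques.** Truncating the posterior comes from [5, 13]. Our spread distributions are the blockwise-dense sources of [6, 7]. The estimate for products of signs along an expander walk follows Ta-Shma [15]. Lemma 10 uses Maurey's sampling argument.

## 3 Preliminaries

We use the episodic model of [10]. A game has at most $S$ states, action sets $\mathcal A_{\max}$ for the learner and $\mathcal A_{\min}$ for the opponent, horizon $H$, a fixed initial state, and known rewards in $[0,1]$. Transitions and rewards may depend on the step. We write $A=|\mathcal A_{\max}||\mathcal A_{\min}|\ge2$.

**Policies and values.** A *Markov* policy chooses an action distribution from the current step and state. A *general* policy may use the whole trajectory so far. The learner's expected return under policies $\mu$ and $\nu$ is $V^{\mu\times\nu}$. Let $\Phi$ be the set of the learner's deterministic Markov policies.

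**Learning objective.** In episode $k$, the learner chooses a general policy $\mu^k$. Simultaneously, the opponent chooses a Markov policy $\nu^k$, which may depend on earlier episodes. The episode is played and $\nu^k$ is revealed. The regret is

$$\mathrm{Regret}(K)=\max_{\mu\in\Phi}\sum_{k=1}^K\left(V^{\mu\times\nu^k}-V^{\mu^k\times\nu^k}\right).$$

Randomized Markov baselines give the same maximum, because the value is affine in each action distribution.

**Definition 1 ($m$-bit learner).** The learner has a memory state $v_k\in\{0,1\}^m$, with $v_0$ fixed. It chooses $\mu^k$ from $(k,v_{k-1})$. It computes $v_k$ from $(k,v_{k-1})$, the trajectory and $\nu^k$. Both maps are arbitrary and may be randomized.

Only memory carried between episodes is charged. Our lower bound also allows free, permanent access to a random seed. Our algorithm uses only fresh coins.

## 4 An Algorithm with Bounded Memory

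**Algorithm.** We make two changes to OP-EXP3. Each revealed policy is rounded to a deterministic one, and the weights are reset periodically.

A *record* consists of a deterministic opponent policy and a trajectory, and takes $q=\mathcal O(SH\log A)$ bits. If the transitions are known, let $\overline V_k=V$. Otherwise, let $\overline V_k$ be the optimistic policy evaluation of [10], computed from the transition counts before episode $k$.

> **Algorithm 1 (Blocked OP-EXP3).** Set $B=\min\{K,1+\lfloor m/(2q)\rfloor\}$ and $\eta=\sqrt{8\ln|\Phi|/(H^2B)}$. Divide the episodes into blocks of length $B$. In episode $k$:
>
> 1. Play $\mu^k\in\Phi$, drawn with probability proportional to $\exp\big(\eta\sum_t\overline V_t^{\mu\times\hat\nu^t}\big)$. The sum is over the earlier episodes of the current block.
> 2. Form a deterministic policy $\hat\nu^k$. At visited step–state pairs, copy the opponent's action. At all other pairs, draw an action independently from $\nu^k$.
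> 3. If the transitions are unknown, update the counts.
> 4. If the block has ended, erase all records. Otherwise, store the new record.

**Theoretical guarantee.**

**Theorem 2.** *If the transitions are known, Algorithm 1 is an $m$-bit learner and satisfies*

$$\mathbb E[\mathrm{Regret}(K)]=\mathcal O\left(\frac{SH^2K\log A}{\sqrt m}+\sqrt{SH^3K\log A}\right).$$

*If they are unknown and $m\ge2S^2AH\lceil\log_2(K+1)\rceil$, the same holds with an additional term $\tilde{\mathcal O}(\sqrt{H^4S^2AK})$.*

The first term is the cost of starting afresh in each block. The proof is in Appendix A.

## 5 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all $S\ge2$, $m\ge1$ and $2\le K\le2^{c_0H}$. There is a known deterministic game with at most $S$ states, horizon $H$ and two actions per player, in which every $m$-bit learner has*

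$$\mathbb E[\mathrm{Regret}(K)]\ge c_0\min\left\{HK,\ \frac{SH^2K}{\sqrt m}+\sqrt{SH^3K}\right\}$$

*against some opponent who draws deterministic Markov policies i.i.d.*

Since regret is at most $HK$, Theorems 2 and 3 give the minimax rate in the abstract. They also show that regret $\mathrm{poly}(S,H)\,K^{1-a}$ requires $K^{2a}/\mathrm{poly}(S,H)$ bits in this range of $K$.

Some restriction on $K$ is necessary in Theorem 3. For constant $S$ and oblivious opponents, the algorithm of [11] has regret $2^{\mathcal O(H)}\tilde{\mathcal O}(\sqrt K)$ with $\mathrm{poly}(H,\log K)$ bits.

### 5.1 Why extractors do not suffice

To prove Theorem 3, we encode a sign matrix $f_w(x)$ in the payoffs. Here $x$ indexes the learner's policies and $w$ indexes the opponent's.

The method of [5] requires the *$(k_1,k_2)$-rectangle condition*. In its weakest form, this says that $f$ has average in $(-1/2,1/2)$ on every rectangle containing at least a $2^{-k_1}$ fraction of the $w$ and a $2^{-k_2}$ fraction of the $x$. The resulting memory bounds scale with $k_1k_2$.

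**Proposition 4.** *Consider any game with two actions per player. Suppose deterministic Markov policies $\mu_x,\nu_w$ satisfy $V^{\mu_x\times\nu_w}=V_0+V_1f_w(x)$, where $f_w(x)\in\{\pm1\}$ and $V_1\ge H/8$. If $f$ satisfies the rectangle condition with $k_1,k_2\ge1$, then $k_1k_2=\mathcal O(SH^2)$.*

Thus even a bound of $k_1k_2/\epsilon^2$ misses the true memory requirement by a factor of $S$. The proof is in Appendix B.1.

### 5.2 A streaming bound that tolerates biased rectangles

Let $\mathcal X=[D]^N$. A *subcube* $C\subseteq\mathcal X$ is obtained by fixing the values of $d(C)$ coordinates. A distribution $\rho$ is *spread on $C$* if $\rho(C)=1$ and

$$\rho(C')\le(\sqrt2/D)^{d(C')-d(C)}\qquad\text{for every subcube }C'\subseteq C.$$

**Definition 5.** Let $f_w:\mathcal X\to\{\pm1\}$ for $w\in\mathcal W$, where $|\mathcal W|\le4^N$, and let $w$ be uniform. The family is *$(\gamma,\kappa)$-balanced* if every subcube $C$ with $d(C)\le\gamma N$ has a set $E_C\subseteq\mathcal W$ such that $\mathbb P(w\in E_C)\le\kappa$ and

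$$\mathbb P\big(w\notin E_C\text{ and }|\mathbb E_\rho f_w|>\kappa\big)\le2^{-\gamma N}\qquad\text{for every }\rho\text{ spread on }C.$$

The sets $E_C$ may have probability far above $2^{-\gamma N}$, which leaves room for biased rectangles. What matters is that $E_C$ depends only on $C$, and so has a short description.

The streaming problem is as follows. A secret $x$ is uniform on $\mathcal X$. Given $x$, the samples $z_t=(w_t,y_t)\in\mathcal W\times\{\pm1\}$ are i.i.d., with $w_t$ uniform and $\mathbb E[y_t\mid w_t,x]=\epsilon f_{w_t}(x)$. A deterministic program starts from a fixed $v_0$ and computes $v_t$ from $(t,v_{t-1},z_t)$. Each $v_t$ takes at most $2^m$ values.

**Theorem 6.** *For every $D\ge2$ and $\gamma\in(0,1]$ there is $c\in(0,1/8]$ with the following property. Suppose $f$ is $(\gamma,T^{-4})$-balanced and*

$$1/c\le T\le2^{cN},\qquad0<\epsilon\le c,\qquad m\le cN^2/\epsilon^2.$$

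*Then for every $t\le T$, every predictor $\varphi$ with values in $[-1,1]$, and a fresh uniform $w$,*

$$\mathbb E[\varphi(v_t,w)f_w(x)]\le7T^{-4}.$$

To show that the posterior of $x$ rarely concentrates, we carry a test function backward through the stream. Whenever the distribution it induces is not spread, we restrict it to a smaller subcube. The whole chain of subcubes has a short description, so at most $N$ samples are likely to fall in their sets $E_C$, however large the memory is. Among the other samples, only $\mathcal O(m/N+N)$ affect the test, and these are too few to concentrate the posterior. Appendix B.2 contains the proof.

### 5.3 The hard game

In the hard game, the players jointly steer a walk on an expander while the opponent attaches signs to the visited vertices.

Let $U$ be the $n\times n$ matrix with all entries $1/n$. For every perfect square $n$, the Margulis–Gabber–Galil construction gives eight permutations of $[n]$ whose average transition matrix is within $5\sqrt2/8$ of $U$ in operator norm [8, Section 8]. Taking all products of a fixed length, we obtain permutations $(\pi_a)_{a\in[D]}$ and $(\pi'_b)_{b\in[D']}$ whose average transition matrices satisfy

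$$\|P-U\|\le\lambda:=2^{-20},\qquad\|P'-U\|\le\frac1{2D^2}.$$

Both $D$ and $D'$ are powers of two that do not depend on $n$.

Let $N=nL$. The secret is a table $x:[L]\times[n]\to[D]$. An index $w=(b,\sigma)$ consists of $b\in[D']^L$ and a table $\sigma:[L]\times[n]\to\{\pm1\}$. Starting from $u_1=1$, define

$$a_i=x(i,u_i),\qquad u_{i+1}=\pi'_{b_i}(\pi_{a_i}(u_i)),\qquad f_w(x)=\prod_{i=1}^L\sigma(i,u_i).\tag{1}$$

**Proposition 7.** *There are absolute constants $\gamma,n_0>0$ such that the family (1) is $(\gamma,2^{-L})$-balanced whenever $L$ is even and $n$ is a square with $n_0\le n\le2^L$.*

The walk can be played out in $\mathcal O(L)$ steps with $\mathcal O(n)$ states, with $x$ and $w$ serving as Markov policies. The opponent then announces $y$, and the learner is rewarded if $y$ equals the product of the signs. The secret policy gains $\Omega(\epsilon H)$ per episode over a random guess. By Theorem 6, a learner with $m\ll(SH)^2/\epsilon^2$ gains almost nothing. Proposition 7 and Theorem 3 are proved in Appendices B.3 and B.4.

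## 6 Conclusion

We have determined, up to constant factors, the trade-off between memory and regret in known two-action Markov games with revealed Markov policies and $K\le2^{cH}$. Storing recent policies verbatim is optimal. The trade-off for longer runs remains open, as does the factor $\log A$ between our bounds for large action sets.

## A Proofs for Section 4

### A.1 Proof of Theorem 2

**Memory.** At most $B-1$ records are stored, and they take at most $m/2$ bits. The counts, when needed, fit in the other half. The counts at earlier episodes of the block are recovered by subtracting the stored trajectories. Hence step 1 can be carried out.

**Rounding.** Each step–state pair is visited at most once per episode. So, given the past, $\mu^k$ and $\nu^k$, the joint law of $\hat\nu^k$ and the trajectory is the same as if the opponent had first drawn every entry of $\hat\nu^k$ independently from $\nu^k$ and then played $\hat\nu^k$.

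Consequently, given the past and $\nu^k$, the policies $\hat\nu^k$ and $\mu^k$ are independent, and $\mathbb EV^{\mu\times\hat\nu^k}=V^{\mu\times\nu^k}$ for every $\mu$. By the Azuma–Hoeffding bound for the maximum of $|\Phi|$ martingales, the expected regret against $(\nu^k)$ exceeds that against $(\hat\nu^k)$ by at most $H\sqrt{2K\ln|\Phi|}$.

**Blocks.** With gains in $[0,H]$, exponential weights has regret at most $H\sqrt{B\ln|\Phi|/2}$ on each block [3, Theorem 2.2]. There are at most $2K/B$ blocks, so

$$\mathbb E\max_{\mu\in\Phi}\sum_k\left(\overline V_k^{\mu\times\hat\nu^k}-\overline V_k^{\mu^k\times\hat\nu^k}\right)\le HK\sqrt{2\ln|\Phi|/B}.$$

Since $1/B\le1/K+2q/m$ and $\ln|\Phi|\le SH\ln A$, this proves the claim for known transitions.

**Unknown transitions.** We use two facts from [10, Appendix B.1], whose proofs do not depend on how the executed policies are selected. With probability at least $1-\delta$:

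- $V^{\mu\times\nu}\le\overline V_k^{\mu\times\nu}$ for all $k,\mu,\nu$.
- The sum of $\overline V_k-V$ over the executed policy pairs is $\mathcal O(\sqrt{H^4S^2AK}\log(SAHK/\delta))$.

The estimates always lie in $[0,H]$. Applying these facts to the pairs $\mu^k\times\hat\nu^k$ with $\delta=1/K$ completes the proof. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 4

At least a $2^{-SH}$ fraction of the $w$ share the same policy $\nu_w$. Their common row is constant on at least half of the $x$. Hence $k_1<SH$, and by symmetry $k_2<SH$.

Drawing a next state in advance for every step, state and action pair gives a deterministic game whose value is unbiased for $V$. By Hoeffding's inequality, for an absolute constant $j$, the average value in $j$ independent such games identifies $f_w(x)$ with probability at least $15/16$. Fix $j$ games for which this guess is correct on at least $15/16$ of the pairs $(w,x)$.

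The pairs that produce a given $j$-tuple of trajectories form a rectangle on which the guess is constant. There are at most $4^{jH}$ such rectangles. Those with error rate above $1/4$ have total measure at most $1/4$. So on some rectangle of measure at least $4^{-jH}/2$, the average of $f$ has absolute value at least $1/2$. Therefore $\min\{k_1,k_2\}\le2jH+1$. ∎

### B.2 Proof of Theorem 6

**Notation.** Write $\langle g\rangle$ for the uniform average of $g$ over $\mathcal X$. Let $\langle g,g'\rangle=\langle gg'\rangle$ and $\mathrm{vol}(X)=\langle\mathbf 1_X\rangle$, and let $\mathbb E_X$ denote the uniform average over $X$. Set

$$\kappa=T^{-4},\qquad\omega=\frac1{2\log_2D},\qquad\beta=\frac\gamma{24},\qquad M=\left\lceil\frac{2m}{\gamma N}+\frac{72N}\gamma\right\rceil,$$

$$\alpha=2^{-\gamma N/4},\qquad R=\alpha^{-\omega/2},\qquad\Gamma=R^{\omega/8}.$$

The ratio $(\ln\Gamma)/N$ is positive and depends only on $D$ and $\gamma$. The hypotheses give $\epsilon^2NM\le75cN^2/\gamma$ and $cN\ge1$. We can therefore choose $c$ so small that

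$$\max\{8,D+1\}\le T\le\Gamma,\qquad\epsilon\le\beta,\qquad e^{1+2\epsilon N}\le\Gamma,\qquad e^{32(\epsilon/\beta)\sqrt{NM}}\le\Gamma.\tag{2}$$

Since $\omega\le1/2$, we have $\Gamma\le\alpha^{-1/64}$. It follows that $\alpha\le\kappa$. Also $2^{-N}\le\alpha\le\alpha^\omega=R^{-2}$.

For a subcube $C$, define

$$\psi_C=(D/\sqrt2)^{d(C)}\mathbf 1_C=\mathrm{vol}(C)^{\omega-1}\mathbf 1_C.$$

Then

$$\langle\psi_C\rangle=2^{-d(C)/2},\qquad\langle\mathbf 1_Y,\psi_C\rangle\le\mathrm{vol}(Y)^\omega\quad\text{for all }Y\subseteq\mathcal X.\tag{3}$$

The inequality holds because $\mathrm{vol}(Y\cap C)\le\mathrm{vol}(Y)^\omega\mathrm{vol}(C)^{1-\omega}$. A distribution proportional to $g\mathbf 1_C$ is spread on $C$ exactly when $\langle g,\psi_{C'}\rangle\le\langle g,\psi_C\rangle$ for all subcubes $C'\subseteq C$.

**Truncated likelihoods.** Let $\mathbb P_0$ be the law under which the samples are uniform on $\mathcal W\times\{\pm1\}$. Define functions on $\mathcal X$, each determined by $v_t$, by

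$$\ell_0=1,\qquad\tilde\ell_t=\mathbb E_0\big[\ell_{t-1}(1+\epsilon y_tf_{w_t})\mid v_t\big],\qquad\ell_t=\min\{\tilde\ell_t,R\}.$$

The true likelihood ratio $\ell_t^\star=\mathbb E_0[\prod_{i\le t}(1+\epsilon y_if_{w_i})\mid v_t]$ obeys the same recursion without the minimum. Hence $0\le\ell_t\le\tilde\ell_t\le\ell_t^\star$. Moreover, $\mathbb E_0\langle\ell^\star_t\rangle=1$ and $\mathbb E_0\langle\tilde\ell_t\rangle=\mathbb E_0\langle\ell_{t-1}\rangle$.

The main step is to show that truncation removes little mass.

**Lemma 8.** *For every $\tau\in[T]$, we have $\mathbb E_0\langle\tilde\ell_\tau-\ell_\tau\rangle\le3T^{-5}$.*

We first prove two auxiliary lemmas.

**Lemma 9.** *For every $g:\mathcal X\to[0,1]$, we have $\mathbb E_w|\langle g,f_w\rangle|\le3\kappa\langle g\rangle+\alpha^2$. In particular, $\mathbb E_w|\mathbb E_Xf_w|\le4\kappa$ whenever $\mathrm{vol}(X)\ge\alpha$.*

*Proof.* We use induction on the size of the support of $g$. The claim is trivial if $\langle g\rangle\le\alpha^2$. Otherwise, let $C$ maximize $\langle g,\psi_C\rangle$. Then

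$$2^{-d(C)/2}\ge\langle g,\psi_C\rangle\ge\langle g\rangle>\alpha^2,$$

so $d(C)<\gamma N$. By maximality, the distribution proportional to $g\mathbf 1_C$ is spread on $C$. Definition 5 gives

$$\mathbb E_w|\langle g\mathbf 1_C,f_w\rangle|\le(2\kappa+2^{-\gamma N})\langle g\mathbf 1_C\rangle\le3\kappa\langle g\mathbf 1_C\rangle.$$

Now apply the induction hypothesis to $g(1-\mathbf 1_C)$. ∎

The next lemma says that $M$ samples carry little information even when they are selected with hindsight. For $J\subseteq[T]$, let

$$G_J=\prod_{t\in J}\big(1+(\epsilon/\beta)y_tf_{w_t}\big).$$

**Lemma 10.** *With $\mathbb P_0$-probability at least $1-2^{-N}$, every $J$ with $|J|\le M$ satisfies $\mathrm{vol}\{G_J>\Gamma\}<\alpha$.*

*Proof.* Fix $j\in[T]$ and put $\zeta=16\sqrt{N/j}$. Let $\mathcal B_j$ be the event that some $X$ with $\mathrm{vol}(X)\ge\alpha$ has $|\mathbb E_Xf_{w_t}|>\zeta$ for at least $j$ indices $t$. This event is empty unless $j>256N$, so assume this. Let $r=\lceil128\zeta^{-2}\ln T\rceil\le129\zeta^{-2}\ln T$.

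For $\mathbf x\in\mathcal X^r$, define

$$\Lambda(\mathbf x)=\Big\{w:\Big|\frac1r\sum_{i=1}^rf_w(x_i)\Big|>\zeta/2\Big\}.$$

Call $\mathbf x$ a *witness* if $\Lambda(\mathbf x)$ has measure at most $T^{-2}$ and contains $w_t$ for at least $j$ indices. A fixed $\mathbf x$ is a witness with probability at most $\binom TjT^{-2j}\le T^{-j}$.

Suppose $\mathcal B_j$ occurs with the set $X$, and draw $\mathbf x$ uniformly from $X^r$. By Hoeffding's inequality, for each $w$ the empirical mean differs from $\mathbb E_Xf_w$ by more than $\zeta/4$ with probability at most $2T^{-4}$. By Lemma 9 and $\zeta\ge16/\sqrt T$, the expected measure of $\Lambda(\mathbf x)$ is at most

$$16\kappa/\zeta+2T^{-4}\le3T^{-3}.$$

So $\mathbf x$ is a witness with probability at least $1-3/T-2/T^3\ge1/2$.

On $\mathcal B_j$, therefore, at least an $\alpha^r/2$ fraction of $\mathcal X^r$ consists of witnesses. Markov's inequality gives

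$$\mathbb P_0(\mathcal B_j)\le2\alpha^{-r}T^{-j}\le2e^{Nr/4}T^{-j}\le2T^{-j/2}.$$

The sum of these bounds over $j>256N$ is at most $2^{-N}$.

Suppose no $\mathcal B_j$ occurs. For every $X$ of volume at least $\alpha$, the $j$th largest of the numbers $|\mathbb E_Xf_{w_t}|$ is then at most $16\sqrt{N/j}$. Hence $\sum_{t\in J}|\mathbb E_Xf_{w_t}|\le32\sqrt{NM}$ whenever $|J|\le M$. On the other hand, by (2), every $x$ with $G_J(x)>\Gamma$ has $\sum_{t\in J}y_tf_{w_t}(x)>32\sqrt{NM}$. The set of such $x$ must therefore have volume below $\alpha$. ∎

*Proof of Lemma 8.* Let $X=\{\tilde\ell_\tau>R\}$. This set is determined by $v_\tau$, and $\mathbb E_0\mathrm{vol}(X)\le1/R$. Since $\tilde\ell_\tau\le2R$, we have $\tilde\ell_\tau-\ell_\tau\le\ell_\tau\mathbf 1_X$. It suffices to bound $\mathbb E_0\langle\ell_\tau\mathbf 1_X\rangle$.

**Step 1: the backward process.** Adjoin independent coins $\xi_t\sim\mathrm{Bernoulli}(\beta)$ to $\mathbb P_0$. Start with $g_\tau=\mathbf 1_X$ and $C_\tau=\mathcal X$.

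At step $t=\tau,\tau-1,\dots$, let $\rho_t$ be the distribution proportional to $g_t\ell_{t-1}\mathbf 1_{C_t}$, if this function is nonzero. Apply the first case below that holds. Unless stated otherwise, $g_{t-1}=g_t$ and $C_{t-1}=C_t$.

1. *Restricting step:* $\rho_t$ exists and is not spread on $C_t$. By a fixed rule, choose a subcube $C_{t-1}\subsetneq C_t$ with $\langle g_t\ell_{t-1},\psi_{C_{t-1}}\rangle>\langle g_t\ell_{t-1},\psi_{C_t}\rangle$.
2. *Exceptional step:* $w_t\in E_{C_t}$.
3. *Informative step:* $\rho_t$ exists and $|\mathbb E_{\rho_t}f_{w_t}|>\kappa$. If $\xi_t=1$, *keep* the sample by setting
$$g_{t-1}=\min\big\{\Gamma,\ g_t\big(1+(\epsilon/\beta)y_tf_{w_t}\big)\big\}.$$
4. *Idle step:* none of the above.

The process halts at the first index $t^*$ it reaches where one of the following holds: $t^*=0$; $d(C_{t^*})>\gamma N$; $N$ exceptional steps have been made; or $M$ informative steps have been made. For $t<t^*$, set $(g_t,C_t)=(g_{t^*},C_{t^*})$.

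Let $J_t$ be the set of kept indices larger than $t$. By induction, $0\le g_t\le\min\{\Gamma\mathbf 1_X,G_{J_t}\}$. Define

$$Z_t=\langle g_t\ell_t,\psi_{C_t}\rangle\le\Gamma R\,2^{-d(C_t)/2}.\tag{4}$$

The quantity we need to bound is $\mathbb E_0Z_\tau$.

**Step 2: a one-step inequality.** Let $\mathcal F_t$ be generated by $v_t$ and $(z_i,\xi_i)_{t<i\le\tau}$. It determines $v_t,\dots,v_\tau$, and hence $g_t$, $C_t$ and the event $\{t>t^*\}$. The later samples and coins are independent of $z_1,\dots,z_t$. Using $\ell_t\le\tilde\ell_t$, we get

$$Z_t\le\mathbb E_0\big[\langle g_t\ell_{t-1}(1+\epsilon y_tf_{w_t}),\psi_{C_t}\rangle\mid\mathcal F_t\big].\tag{5}$$

For $t>t^*$, let $\theta_t$ equal $1+\epsilon$ at restricting and exceptional steps, $1$ at informative steps, and $1+\kappa$ at idle steps. Let $e_t=\Gamma R\,\mathrm{vol}\{G_{J_{t-1}}>\Gamma\}^\omega$. We claim that

$$\langle g_t\ell_{t-1}(1+\epsilon y_tf_{w_t}),\psi_{C_t}\rangle\le\mathbb E_{\xi_t}[\theta_tZ_{t-1}+e_t].\tag{6}$$

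At restricting and exceptional steps, this follows from $1+\epsilon y_tf_{w_t}\le1+\epsilon$. At idle steps, the left side is zero or equals $(1+\epsilon y_t\mathbb E_{\rho_t}f_{w_t})Z_{t-1}$. At informative steps, we use

$$1+\epsilon y_tf_{w_t}=\mathbb E_{\xi_t}\big[1+\xi_t(\epsilon/\beta)y_tf_{w_t}\big].$$

The minimum in the definition of $g_{t-1}$ removes at most $\Gamma\mathbf 1\{G_{J_{t-1}}>\Gamma\}$. By (3) and $\ell_{t-1}\le R$, this costs at most $e_t$. This proves (6).

There are at most $N$ restricting steps and at most $N$ exceptional steps. So for $t\ge t^*$,

$$\Theta_t:=\prod_{t<i\le\tau}\theta_i\le e^{2\epsilon N+T\kappa}\le\Gamma.$$

Combine (5) and (6), multiply by the $\mathcal F_t$-measurable factor $\Theta_t\mathbf 1\{t>t^*\}$, take expectations and sum over $t$. The sum telescopes to

$$\mathbb E_0Z_\tau\le\Gamma\,\mathbb E_0\Big[Z_{t^*}+\sum_{t>t^*}e_t\Big]\le\Gamma\big(\mathbb E_0Z_{t^*}+2T\Gamma/R\big).\tag{7}$$

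For the last inequality, Lemma 10 bounds each expected error by $\Gamma R(\alpha^\omega+2^{-N})\le2\Gamma/R$.

**Step 3: exceptional steps are rare.** The chain $(C_t)$ is specified by saying, for each coordinate, whether it is fixed, at which step, and to which value. There are at most $(1+DT)^N\le T^{2N}$ chains.

For a fixed chain, the events $\{d(C_t)\le\gamma N,\ w_t\in E_{C_t}\}$ are independent and have probability at most $\kappa$. By a union bound over chains, the process makes $N$ exceptional steps with probability at most

$$T^{2N}(T\kappa)^N\le2^{-N}.$$

**Step 4: informative steps are rare.** The type of a step is decided before its coin is read. By Chernoff's bound, the probability that more than $2\beta M$ samples are kept is at most $e^{-\beta M/3}\le2^{-N}$.

Otherwise, the entire sequence $(g_t,C_t)$ is determined by $v_\tau$, the chain, and at most $2\beta M$ triples $(t,w_t,y_t)$. It therefore belongs to a nonrandom list of size at most

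$$2^mT^{2N}(1+2T4^N)^{2\beta M}\le2^{m+2N^2+\gamma NM/4},$$

where we used $1+2T4^N\le8^N$.

Fix a sequence from this list, without conditioning on it being the one that occurs. The distribution proportional to $g_t\ell_{t-1}\mathbf 1_{C_t}$ now depends only on $z_1,\dots,z_{t-1}$. For step $t$ to be informative, we need $d(C_t)\le\gamma N$, this distribution to be spread on $C_t$, $w_t\notin E_{C_t}$, and the mean of $f_{w_t}$ to exceed $\kappa$ in absolute value. By Definition 5, this has probability at most $2^{-\gamma N}$ given $z_1,\dots,z_{t-1}$.

These requirements thus hold at $M$ indices with probability at most $(T2^{-\gamma N})^M\le2^{-3\gamma NM/4}$. A union bound over the list gives

$$2^{m+2N^2-\gamma NM/2}\le2^{-N}.$$

In total, the process makes $M$ informative steps with probability at most $2\cdot2^{-N}$.

**Step 5: the value at halting.** If $t^*=0$, then (3) gives $Z_0\le\Gamma\,\mathrm{vol}(X)^\omega$. By Jensen's inequality, this bound has mean at most $\Gamma R^{-\omega}$. If $d(C_{t^*})>\gamma N$, then (4) gives $Z_{t^*}\le\Gamma R\alpha^2$. The other two ways of halting have total probability at most $3\cdot2^{-N}$, and $Z_{t^*}\le\Gamma R$ always. Hence

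$$\mathbb E_0Z_{t^*}\le\Gamma R^{-\omega}+\Gamma R(\alpha^2+3\cdot2^{-N})\le5\Gamma R^{-\omega}.$$

Substituting in (7), and using $R^\omega=\Gamma^8$ and $8\le T\le\Gamma$,

$$\mathbb E_0Z_\tau\le(5+2T)\Gamma^{-6}\le3T^{-5}.\qquad∎$$

*Proof of Theorem 6.* Summing Lemma 8 over $\tau\le t$ gives $\mathbb E_0\langle\ell_t^\star-\ell_t\rangle\le3\kappa$. By a change of measure and Lemma 9 applied to $\ell_t/R$,

$$\begin{aligned}\mathbb E[\varphi(v_t,w)f_w(x)]&=\mathbb E_0\mathbb E_w\big[\varphi(v_t,w)\langle\ell_t^\star,f_w\rangle\big]\\&\le3\kappa+\mathbb E_0\mathbb E_w|\langle\ell_t,f_w\rangle|\le6\kappa+R\alpha^2\le7\kappa.\qquad∎\end{aligned}$$

### B.3 Proof of Proposition 7

Take $\gamma=\min\{\lambda^2/8,\,1/(4D^4)\}$ and $n_0=\max\{D^4,D',72/\lambda^2\}$. Then $|\mathcal W|=(D')^L2^N\le4^N$ and $D^2\sqrt n\le2^L$.

Any $a\in[D]^L$ and $b\in[D']^L$ determine a walk $u_1,\dots,u_L$ through the middle equation of (1). Below, $\mathbb E_a$ and $\mathbb E_b$ are uniform averages.

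**Step 1: the exceptional set.** Fix $C$ with $d(C)\le\gamma N$. Let $F(a,b)$ count the indices $i$ for which the coordinate $(i,u_i)$ is fixed in $C$. Put $Y(b)=\mathbb E_aD^{2F(a,b)}$.

Let $\Pi_i$ be the diagonal projection onto the vertices $u$ for which $(i,u)$ is fixed, and let $\phi_i$ be the fraction of such vertices. With $W_i=I+(D^2-1)\Pi_i$ and $Q=PP'$,

$$\mathbb E_bY(b)=\mathbf e_1^\top W_1QW_2\cdots QW_L\mathbf 1.$$

We have $\|Q\Pi_i\|\le\|U\Pi_i\|+\|Q-U\|\le\sqrt{\phi_i}+1/(2D^2)$. Therefore $\|QW_i\|\le3/2+D^2\sqrt{\phi_i}$. The average of the $\sqrt{\phi_i}$ is at most $\sqrt\gamma\le1/(2D^2)$. The AM–GM inequality now gives

$$\mathbb E_bY(b)\le D^2\sqrt n\prod_{i=1}^L\big(3/2+D^2\sqrt{\phi_i}\big)\le4^L.$$

Define $E_C=\{(b,\sigma):Y(b)>8^L\}$. By Markov's inequality, it has probability at most $2^{-L}$.

**Step 2: the law of the actions.** Fix $\rho$ spread on $C$, and fix $b$ with $Y(b)\le8^L$. Let $p(a)$ be $D^L$ times the $\rho$-probability that $x$ generates the action sequence $a$ in (1).

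This event prescribes the $L$ distinct coordinates $(i,u_i)$. Its intersection with $C$ is either empty or a subcube with $L-F(a,b)$ further fixed coordinates. Hence $p(a)\le2^{L/2}D^{F(a,b)}$, and

$$\mathbb E_a\,p^2\le2^LY(b)\le16^L.\tag{8}$$

Writing $\chi_\sigma(a)=\prod_i\sigma(i,u_i)$, we have $\mathbb E_\rho f_{(b,\sigma)}=\mathbb E_a[p\chi_\sigma]$.

**Step 3: near-orthogonality.** For two tables $\sigma,\sigma'$, let $\Delta_i$ be the diagonal matrix with entries $\sigma(i,u)\sigma'(i,u)$, and let $\delta_i$ be the mean of these entries. Call the tables *close* if the average of $|\delta_i|$ over even $i$ exceeds $\lambda$. Every table is close to itself.

By Hoeffding's inequality and a union bound over the signs of the $\delta_i$, the fraction of tables close to a given one is at most $2^{L/2}e^{-\lambda^2N/4}$.

Let $Q_i$ be $P$ multiplied on the right by the permutation matrix of $\pi'_{b_i}$. Then $\|Q_i-U\|\le\lambda$, and

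$$\mathbb E_a[\chi_\sigma\chi_{\sigma'}]=\mathbf e_1^\top\Delta_1Q_1\Delta_2Q_2\cdots\Delta_LQ_L\mathbf 1.$$

Since $U\Delta_iU=\delta_iU$, we have $\|Q_{i-1}\Delta_iQ_i\|\le|\delta_i|+2\lambda$. Apply this for each even $i$. If the tables are not close, AM–GM yields

$$|\mathbb E_a[\chi_\sigma\chi_{\sigma'}]|\le\sqrt n\,(3\lambda)^{L/2}\le2^{-8L}.\tag{9}$$

**Step 4: counting.** Call $\sigma$ *biased* if $|\mathbb E_a[p\chi_\sigma]|>2^{-L}$. Suppose there were $r=2^{8L}$ biased tables, no two of them close. Add their functions $\chi_\sigma$, with signs chosen so that each correlates positively with $p$. By (9), the sum has mean square at most $2r$. Cauchy–Schwarz and (8) then give $r2^{-L}<4^L\sqrt{2r}$. This says $2^L<\sqrt2$, which is false.

So a maximal set of biased tables with no two close has fewer than $2^{8L}$ members. Every biased table is close to one of them. The fraction of biased tables is thus at most

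$$2^{8L}\,2^{L/2}e^{-\lambda^2N/4}\le2^{-\lambda^2N/8}\le2^{-\gamma N}.$$

Averaging over $b$ verifies Definition 5. ∎

### B.4 Proof of Theorem 3

The condition $2\le2^{c_0H}$ lets us assume that $H$ exceeds any given constant. Let $h_0=\max\{\log_2D,\,1+\log_2D'\}$. Let $L$ be the largest even integer with $Lh_0\le H/2$, and let $n$ be the largest square not exceeding $\min\{S/(2\cdot4^{h_0}),\,2^L\}$.

**The game when $n\ge n_0$.** Play begins with $L$ rounds of $h_0$ steps each. The state consists of a vertex, a running sign, and the bits played so far in the current round. This takes at most $2n4^{h_0}\le S$ states. Initially the vertex is $1$ and the sign is $+1$.

In each round, the learner spells out some $a\in[D]$, one bit per step. The opponent spells out some $b\in[D']$ and a sign. Surplus bits are ignored. At the end of the round, the vertex $u$ moves to $\pi'_b(\pi_a(u))$ and the running sign is multiplied by the opponent's sign.

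In the step after the last round, the opponent's action multiplies the running sign by some $y\in\{\pm1\}$. The state is then frozen. Each of the remaining $H'\ge H/4$ steps pays $1$ if the sign is positive. All other rewards are zero.

At vertex $u$ in round $i$, let $\mu_x$ spell $x(i,u)$, and let $\nu_{w,y}$ spell $(b_i,\sigma(i,u))$. After the last round, $\nu_{w,y}$ plays $y$. Both are deterministic Markov policies, and

$$V^{\mu_x\times\nu_{w,y}}=H'\,\frac{1+yf_w(x)}2.\tag{10}$$

**The game when $n<n_0$.** In this case $S=\mathcal O(1)$, and we use parity. Take $N=L$, $\mathcal X=\mathcal W=\{0,1\}^L$ and $f_w(x)=(-1)^{w\cdot x}$. The state is just the running sign. In each of the first $L$ steps, it is multiplied by $(-1)^{ab}$, where $a$ and $b$ are the two actions. The game ends as before. Then (10) holds when $\mu_x$ and $\nu_{w,y}$ play $x_i$ and $w_i$ at step $i$.

If $\rho$ is spread on a subcube with $d(C)\le L/8$, Parseval's identity gives

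$$\mathbb E_w(\mathbb E_\rho f_w)^2=\sum_x\rho(x)^2\le2^{-7L/16}.$$

By Markov's inequality, this family is $(1/8,2^{-L/8})$-balanced with $E_C=\emptyset$.

**Choice of parameters.** In either case, let $c$ be the constant of Theorem 6 and put $T=\max\{K,\lceil1/c\rceil\}$. For small enough $c_0$, we have $T\le\min\{2^{L/32},2^{cL}\}$. The family is then $(\gamma,T^{-4})$-balanced, $T\le2^{cN}$, and $N=\Omega(H\min\{S,K\})$. Set

$$m'=\min\{m,3NK\},\qquad\epsilon=c\min\{1,N/\sqrt{m'}\}.$$

Then $m'\le cN^2/\epsilon^2$. Draw $x$ uniformly, and let the opponent play $\nu^k=\nu_{w_k,y_k}$, using the samples of Section 5.2.

**The regret.** Fix all of the learner's randomness, including the coins used to execute its policies. The trajectory of episode $k$ and the state $v_k$ are now functions of $(k,v_{k-1},w_k,y_k)$. So the learner is a streaming program, which we freeze after episode $K$. There are at most $2^{3NK}$ sample sequences of length $K$, so each $v_k$ takes at most $2^{m'}$ values.

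The running sign just before $y_k$ is played is a function $\varphi_k(v_{k-1},w_k)$. By Theorem 6, the learner's expected return in episode $k$ is

$$\frac{H'}2\Big(1+\epsilon\,\mathbb E[\varphi_k(v_{k-1},w_k)f_{w_k}(x)]\Big)\le\frac{H'}2\Big(1+\frac\epsilon2\Big).$$

By (10), the expected return of $\mu_x$ is $H'(1+\epsilon)/2$. Averaging over the learner's randomness, we conclude that for some $x$,

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{H'K\epsilon}4\ge\frac{cHK}{16}\min\left\{1,\ \max\left\{\frac N{\sqrt m},\sqrt{\frac N{3K}}\right\}\right\}.$$

For this $x$, the opponent's policies are i.i.d. If $S\le K$, then $N=\Omega(SH)$ and this is the claimed bound. If $S>K$, then $N=\Omega(HK)$ and the right side is $\Omega(HK)$. Decreasing $c_0$ if necessary completes the proof. ∎
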